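# Optimally Stable Pivotal Auto-Encoders via Huber-Normalizing ReLU

Claude

*Autonomous unpublished manuscript*

**Abstract.** The soft-thresholding layer of a sparse auto-encoder never amplifies a perturbation, but its bias must be matched to the noise level. The Self-Normalizing ReLU needs no such matching, but its Lipschitz constant grows with the dimension. We ask how much stability any encoder must give up in order to be pivotal. For $s$-sparse codes of length $d$ in white Gaussian noise, with $s/d\to0$, we determine the minimax risk of $L$-Lipschitz encoders over an arbitrary range of noise levels. The formula is exact to first order, uniformly in $L$ and in the range. It shows that no nonexpansive encoder, of any depth, improves on soft-thresholding with one fixed bias. Optimal accuracy at all noise levels becomes possible at the sharp threshold $L-1\sim(s/d)\log(d/s)$. The whole trade-off is attained by an explicit activation, whose threshold is normalized with the Huber function and which is computed by sorting.

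**Index Terms.** Sparse coding, sparse auto-encoders, square root lasso, Lipschitz stability, blind denoising.

## I. Introduction

A sparse encoder applies a linear transform to its input and then suppresses the small coefficients. In the transform model, a clean signal $x$ has a code $z^*=Wx\in\mathbb R^d$ with at most $s$ nonzero entries. A noisy input $y=x+\xi$ produces the pre-activation

$$v=Wy=z^*+e,$$

from which the activation function must recover $z^*$.

The classical activation is soft-thresholding, $S_\tau(v)=\operatorname{sign}(v)(|v|-\tau)_+$. It is nonexpansive, that is, 1-Lipschitz in the $\ell_2$ norm. Its drawback is that $\tau$ has to be proportional to the noise level. Goldenstein, Sulam and Romano [1] therefore proposed the Self-Normalizing ReLU (NeLU), which solves

$$\hat z=\arg\min_z\ \|z-v\|_2+\lambda\|z\|_1. \tag{1}$$

Here $\lambda$ is pivotal: one value serves all noise levels. However, the threshold in (1) moves with the input, and nonexpansiveness is lost. Example 1 below shows that a perturbation can be amplified by about $1/\lambda$. This raises a question: **how large a Lipschitz constant does pivotality require?**

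To make the question precise, let $e=\sigma g$ with $g\sim\mathcal N(0,I_d)$. Suppose that one encoder $f:\mathbb R^d\to\mathbb R^d$ must serve all noise levels within a ratio $\kappa\in[1,\infty]$. After rescaling, the largest level is 1. Define

$$R_\kappa(f)=\sup_{\substack{1/\kappa\le\sigma\le1\\ \sigma>0}}\ \sup_{\|z^*\|_0\le s}\frac{\mathbb E\|f(z^*+\sigma g)-z^*\|_2^2}{\sigma^2},\qquad R^*(L,\kappa)=\inf_{\operatorname{Lip}(f)\le L}R_\kappa(f).$$

The identity map has risk $d$. At a known noise level, the minimax risk is asymptotic to $2s\log(d/s)$ and soft-thresholding attains it [2], [3]. Thus, stability costs nothing when $\kappa=1$.

**Our contribution.** We determine $R^*(L,\kappa)$ up to a factor $1+o(1)$ as $s/d\to0$, uniformly over all $L\ge1$ and $\kappa\in[1,\infty]$ (Theorem 2). Two cases convey the answer. Write $L=1+qs/d$. If all noise levels must be served and $q\to\infty$, then

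$$R^*(L,\infty)\sim2s\log\frac ds+\frac{d\,e^{-q}}{\sqrt{\pi q^3}}. \tag{2}$$

If $\kappa<\infty$ and $c\ge0$ are fixed and $q=c\log(d/s)$, then

$$R^*(L,\kappa)\sim2s\log\frac ds\,\Big[1+(\kappa-1)(1-\sqrt c)_+\Big]^2. \tag{3}$$

In both cases, **the price of pivotality is an excess Lipschitz constant of $(s/d)\log(d/s)$**.

The lower bound holds for all Lipschitz maps, with no assumption on architecture, symmetry or homogeneity. The upper bound comes from a modification of NeLU that we call Huber-NeLU. Its basic form agrees with (1) whenever (1) selects exactly $s$ coordinates, and it is globally $(1-s\lambda^2)^{-1/2}$-Lipschitz (Theorem 1). For $d=10^6$, $s=10^3$ and $\lambda^2=2\log(d/s)/d$, this constant is $1.007$, while that of (1) exceeds $269$. Section IV computes the new activation exactly in $O(d\log d)$ operations.

## II. Related work

### A. Sparse estimation with unknown noise level

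Problem (1) is the square root lasso [4] with identity design. Without a stability constraint, minimax rates are attainable at an unknown noise level, for instance by the square root slope [5].

The closest work to ours is that of Berk, Brugiapaglia and Hoheisel [6]. They prove local Lipschitz bounds for the square root lasso, and argue that its noise-independent tuning is paid for by greater sensitivity to the tuning parameter. The idea that pivotality has a price in sensitivity is thus theirs. Their comparison is local and concerns two particular programs. We study global sensitivity to the input and find the smallest price over all estimators.

Our construction uses Huber's function [7] and, for finite $\kappa$, the sorted $\ell_1$ penalty [8]. The prior in our lower bound is the classical one with independent blocks [3].

### B. Stability as a constraint

Chakraborty, Luo and Barber [9] study minimax estimation, including sparse mean estimation, under limits on the effect of replacing one sample. Their lower bounds compare the outputs of an estimator on coupled inputs, as ours does. The obstruction here is different: our constraint is free at any single noise level, and its whole cost comes from serving several.

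Optimal thresholding operators have also been sought under deterministic criteria, such as relative concavity [10] and restricted Lipschitz constants [11]. These criteria do not involve noise levels.

### C. Blind denoising networks

Removing the biases of a ReLU network makes it homogeneous and helps it generalize across noise levels [12]. Separately, Lipschitz constraints are imposed on denoisers to make plug-and-play iterations converge [13]. One conflict between these aims is classical. The fixed points of a nonexpansive map form a convex set, so a nonexpansive map that fixes all sparse vectors is the identity. This is the corner $L=1$, $\kappa=\infty$ of our result.

Liu [14] studies a related incompatibility, asking whether one regularizer can reproduce posterior means at two noise levels. To our knowledge, the trade-off between risk, Lipschitz constant and noise range has not been determined before, even up to constant factors.

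## III. Theory

We regard an encoder as a function of $v=z^*+e$, where $\|z^*\|_0\le s$ and $1\le s<d$. Throughout, $\|\cdot\|$ is the $\ell_2$ norm, and $v_{(1)}\ge\dots\ge v_{(d)}$ are the sorted absolute entries of $v$. We first construct a stable pivotal activation, and then prove that it is optimal under Gaussian noise.

### A. Lipschitz stability

By the KKT conditions, a solution of (1) with nonzero residual is $S_\tau(v)$, where

$$\sum_{i=1}^d\min(v_i^2,\tau^2)=\tau^2/\lambda^2. \tag{4}$$

**Example 1.** Suppose that $\lambda^{-2}\in(1,d)$ is not an integer, and let $m=\lfloor\lambda^{-2}\rfloor$. Take $v=(1,\dots,1,u,0,\dots,0)$, with $m$ ones and a small $u>0$. Then (4) gives $\tau=u/\sqrt{\lambda^{-2}-m}>u$. The solution, which is unique by [6, Thm. 3.4], has $m$ entries equal to $1-\tau$. Varying $u$ shows that the solution map of (1) has Lipschitz constant greater than $\sqrt m$.

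We make two changes to (4). We leave out the $s$ largest entries, and we replace the clipped square by the Huber function

$$h_\tau(x)=x^2-S_\tau(x)^2=\begin{cases}x^2,&|x|\le\tau,\\ 2\tau|x|-\tau^2,&|x|>\tau.\end{cases}$$

The map $\tau\mapsto h_\tau(x)$ is concave and vanishes at $0$. Hence

$$h_{\tau'}(x)\le(\tau'/\tau)\,h_\tau(x)\qquad\text{for }0<\tau\le\tau'. \tag{5}$$

In particular, for $x\ne0$, the ratio $h_\tau(x)/\tau^2$ decreases strictly from $\infty$ to $0$.

**Definition 1 (Huber-NeLU).** Fix $N>0$. If $\|v\|_0\le s$, put $\hat\tau(v)=0$. Otherwise, let $\hat\tau(v)$ be the unique positive root of

$$\sum_{i>s}h_\tau(v_{(i)})=N\tau^2. \tag{6}$$

The *basic* Huber-NeLU is $F(v)=S_{\hat\tau(v)}(v)$.

More generally, fix a cap $\bar\tau\in(0,\infty]$ and a finite bias $b\in[0,\bar\tau]$. Put $\tau=\min\{\hat\tau(v),\bar\tau\}$ and $\nu=b(1-\tau/\bar\tau)$, and define

$$G(v)=\arg\min_z\ \tfrac12\|z-v\|^2+\tau\|z\|_1+\nu\sum_{i\le s}z_{(i)}. \tag{7}$$

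The basic map $F$ is positively homogeneous, and is the case $b=0$, $\bar\tau=\infty$ of $G$. The bias is useful only when $\kappa<\infty$.

Let $\gamma=1-b/\bar\tau$, so that $\tau+\nu=b+\gamma\tau$. Every subgradient $\zeta$ of $z\mapsto\sum_{i\le s}z_{(i)}$ satisfies $|\zeta_i|\le1$ and $\zeta_iz_i\ge0$. The KKT conditions of (7) therefore give

$$|G(v)_i-v_i|\le b+\gamma\tau,\qquad|G(v)_i|\le|S_\tau(v_i)|. \tag{8}$$

**Theorem 1.** The map $G$ is Lipschitz on $\mathbb R^d$, with constant at most $\sqrt{1+\gamma^2s/N}$.

*Proof of Theorem 1.* We start with a scalar inequality. For all $x,x'\in\mathbb R$ and $\tau,\tau'>0$,

$$(x-x')^2-\big(S_\tau(x)-S_{\tau'}(x')\big)^2\ge(\tau-\tau')\Big(\frac{h_\tau(x)}\tau-\frac{h_{\tau'}(x')}{\tau'}\Big). \tag{9}$$

To see this, write $x=p+\tau w$ with $p=S_\tau(x)$. Then $|w|\le1$, $pw=|p|$ and $h_\tau(x)/\tau=\tau w^2+2|p|$. With the same notation for $x'$, the left side of (9) is the sum of the two terms

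$$\begin{aligned}(\tau w-\tau'w')^2&=(\tau-\tau')(\tau w^2-\tau'w'^2)+\tau\tau'(w-w')^2,\\ 2(p-p')(\tau w-\tau'w')&\ge2(\tau-\tau')(|p|-|p'|).\end{aligned}$$

Adding these proves (9).

Now take $v,v'$ in the cone $\mathcal M=\{v_1\ge\dots\ge v_d\ge0\}$. Let $\tau,\tau'$ be their capped thresholds, and let $x,x'$ consist of their last $d-s$ entries. We claim that

$$\|S_\tau(x)-S_{\tau'}(x')\|^2+N(\tau-\tau')^2\le\|x-x'\|^2. \tag{10}$$

This is clear if $\tau=\tau'$, so assume $\tau>\tau'$. Then $\sum_ih_\tau(x_i)\ge N\tau^2$. Since $\tau'$ is below the cap, $\sum_ih_{\tau'}(x_i')=N\tau'^2$. If $\tau'>0$, summing (9) over the coordinates gives (10). If $\tau'=0$, then $x'=0$, and (10) is the inequality $\sum_ih_\tau(x_i)\ge N\tau^2$ itself.

For $v\in\mathcal M$, the minimizer of (7) lies in $\mathcal M$ by rearrangement, and the penalty is linear on $\mathcal M$. Thus, $G(v)$ is the projection $\Pi_{\mathcal M}$ of the vector with entries $v_i-b-\gamma\tau$ for $i\le s$ and $v_i-\tau$ for $i>s$.

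If a vector is nonpositive on a terminal segment of indices, its projection onto $\mathcal M$ vanishes there and does not depend on those entries. Consequently, $G(v)=\Pi_{\mathcal M}\Phi(v)$, where

$$\Phi(v)=\big((v_i-b-\gamma\tau)_{i\le s},\ S_\tau(x)\big).$$

Let $D^2=\sum_{i\le s}(v_i-v_i')^2$. By the Cauchy–Schwarz inequality and (10),

$$\begin{aligned}\|\Phi(v)-\Phi(v')\|^2&\le\big(D+\gamma\sqrt s\,|\tau-\tau'|\big)^2+\|S_\tau(x)-S_{\tau'}(x')\|^2\\&\le(1+\gamma^2s/N)\big(D^2+N(\tau-\tau')^2\big)+\|S_\tau(x)-S_{\tau'}(x')\|^2\\&\le(1+\gamma^2s/N)\,\|v-v'\|^2.\end{aligned}$$

Projections onto convex sets are nonexpansive, so $G$ obeys the same bound on $\mathcal M$. Since $G$ commutes with signed permutations, it obeys the bound on every image of $\mathcal M$ under one. Finally, any line segment splits into finitely many pieces, each contained in one such image. ∎

*Remark 1.* Suppose that $s\lambda^2<1$ and take $N=\lambda^{-2}-s$. Comparing (4) with (6) shows that $F(v)$ equals any solution of (1) with exactly $s$ nonzero entries. Moreover, $F$ fixes every $s$-sparse vector. For any transform $W$ and any error $e$, Theorem 1 therefore gives

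$$\|F(z^*+e)-z^*\|\le(1-s\lambda^2)^{-1/2}\|e\|.$$

The corresponding bound for NeLU in [1, Thm. 2] is $2\|e\|+\lambda\|z^*\|_1$, which grows with the signal.

### B. Gaussian noise

**Assumption 1.** The transform $W$ is orthogonal, and the entries of $\xi$ are i.i.d. $\mathcal N(0,\sigma^2)$.

Then $e=\sigma g$. Errors and Lipschitz constants are the same in the signal and code domains, so the results apply equally to the full auto-encoder.

**Assumption 2.** The ratio $\varepsilon=s/d$ tends to $0$. The sparsity $s$ may be bounded or unbounded.

We use the abbreviations

$$\ell=\log(d/s),\qquad t_*=\sqrt{2\ell},\qquad\omega=\varepsilon^{1/4},\qquad\beta=(L^2-1)/\varepsilon,$$

and, for $t\ge0$,

$$r(t)=\mathbb E\,S_t(g_1)^2,\qquad H(t)=\mathbb E\,h_t(g_1)=1-r(t),\qquad b(t)=\big(t-\sqrt{\beta H(t)}\big)_+.$$

With the convention $\infty\cdot0=0$, put

$$P(t)=2s\ell+d\,r(t),\qquad Q(t)=s\big[t+(\kappa-1)b(t)\big]^2.$$

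To interpret these quantities, think of $t$ as the threshold at the highest noise level. The Lipschitz constraint lets only a part $\sqrt{\beta H(t)}$ of the shrinkage scale with the noise. The remainder $b(t)$ is a fixed bias. Then $P(t)$ accounts for the noise that passes the threshold at the highest level, and $Q(t)$ is the normalized squared bias at the lowest.

**Theorem 2.** Let Assumptions 1 and 2 hold. Then, uniformly over $L\ge1$ and $\kappa\in[1,\infty]$,

$$R^*(L,\kappa)=(1+o(1))\,\Lambda,\qquad\text{where}\quad\Lambda=\min_{0\le t\le t_*}\max\{P(t),Q(t)\}.$$

*Proof of Theorem 2, upper bound.* We use Lemmas 1 and 2 of the Appendix, and write $C$ for absolute constants.

Let $t$ attain the minimum. If $t=0$, the identity map suffices. Otherwise, set $b=b(t)$ and $N=dH(t)/t^2$. Set $\bar\tau=t$ if $b>0$, and $\bar\tau=\infty$ if $b=0$. Note that $b=0$ when $\kappa=\infty$. In all cases $\gamma t=t-b$, so

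$$\gamma^2s/N=\varepsilon(t-b)^2/H(t)\le\varepsilon\beta=L^2-1.$$

By Theorem 1, the map $f=S_{\delta b}\circ G$, with $\delta=\ell^{-1/8}$, is $L$-Lipschitz.

Fix an admissible $\sigma$ and a code $z^*$ with support $\mathcal S$, and put $x=b/\sigma$. From (6),

$$N\hat\tau^2\le\sum_{i>s}v_{(i)}^2\le\sigma^2\|g\|^2.$$

Lemma 1(c) then gives $(\mathbb E\tau^2)^{1/2}\le\sigma t/\sqrt{H(t)}\le\sigma(t+C)$. By the first bound in (8) and Minkowski's inequality,

$$\sigma^{-2}\,\mathbb E\sum_{i\in\mathcal S}(f(v)_i-z_i^*)^2\le s\big(C+t-b+(1+\delta)x\big)^2. \tag{11}$$

Off the support, the second bound in (8) gives $|f(v)_i|\le|S_{\tau+\delta b}(\sigma g_i)|$. Since $\bar\tau\ge\sigma t$, Lemma 2 shows that $\tau\ge(1-\omega)\sigma t$ outside an event of probability at most $\exp(-c_0\varepsilon^{-1/2})$. By Cauchy–Schwarz, the expectation of $\|g\|^2$ on that event is $o(s)$. Using Lemma 1(a) and (b), we get

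$$\sigma^{-2}\,\mathbb E\sum_{i\notin\mathcal S}f(v)_i^2\le d\,r\big((1-\omega)t+\delta x\big)+o(s)\le(1+o(1))\,d\,r(t)\,e^{-\delta^2x^2/2}+o(s). \tag{12}$$

If $x\le\ell^{1/4}$, then (11) is at most $(1+o(1))2s\ell$, and the total is at most $(1+o(1))P(t)$. If $x>\ell^{1/4}$, then (12) is $o(P(t))$. In this case, since $x\le\kappa b$, the bound (11) is at most $\big(C\sqrt s+(1+\delta)\sqrt{Q(t)}\big)^2$. As $\Lambda\ge2s\ell$, the total is at most $(1+o(1))\Lambda$ in both cases. ∎

*Proof of Theorem 2, lower bound.* Suppose that the bound fails. Then there are a fixed $\eta\in(0,1/4)$ and a sequence of instances with $\varepsilon\to0$, each with an $L$-Lipschitz map $f$ satisfying

$$R:=R_\kappa(f)\le(1-2\eta)\Lambda.$$

All statements below hold far enough along this sequence, and implied constants may depend on $\eta$. We will show that accuracy at the lowest noise level forces $f$ to let too much noise through at the highest.

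**Step 1: choice of a threshold.** Draw $z^*$ from the prior of Lemma 3, let $\mathcal S$ be its support, and put $v=z^*+g$ and $w=f(v)$. By that lemma,

$$R\ge(1-o(1))\big(2s\ell+\mathbb E\|w\|^2\big). \tag{13}$$

In particular, $P(t_*)\le2s\ell+s<(1-\eta)\Lambda$. Also $P(0)\ge\Lambda$, because $Q(0)=0$. Hence there is $t\in(0,t_*)$ with

$$P(t)=(1-\eta)\Lambda.$$

Write $H=H(t)$. Since $dH=P(0)-P(t)\ge\eta P(0)$, we have $H\ge\eta$.

By the definition of $\Lambda$, we must have $Q(t)\ge\Lambda>st^2$, and so $b(t)>0$. It follows that $\beta H<t^2$, and thus $L^2-1=O(\varepsilon\ell)$. Put

$$\sigma_0=1/\kappa,\qquad\alpha=1-\sigma_0,\qquad\rho=\sqrt{\Lambda/s}.$$

The inequality $Q(t)\ge\Lambda$ yields

$$\sigma_0\rho\le t-\alpha\sqrt{\beta H}. \tag{14}$$

For $\kappa=\infty$, this follows from $b(t)>0$. Since $t_*^2\le(1-\eta)\rho^2$, inequality (14) implies $\alpha\ge\eta/2$.

We also have

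$$t_*-t=o(\rho). \tag{15}$$

Indeed, fix $c\in(0,1)$. If $t\ge(1-c)t_*$, then $t_*-t\le c\rho$. Otherwise, Lemma 1(a) gives $\rho^2\ge r(t)/\varepsilon\ge\varepsilon^{(1-c)^2-1+o(1)}$, so $t_*=o(\rho)$.

**Step 2: test inputs at the lowest noise level.** Define the deterministic numbers

$$a=\min\big\{\alpha\sqrt{H/\beta},\ \ell\big\},\qquad A=a/\varepsilon,$$

where $a=\ell$ if $\beta=0$. From $\beta H<t^2$ and $H\le2t$, we obtain

$$a\ge\alpha H/t\ge\eta^2/(2t_*). \tag{16}$$

Let $\zeta\in\{0,\pm1\}^d$ have exactly $s$ nonzero entries. Let $g^\zeta$ be $g$ with its signs reversed on the support of $\zeta$, and put

$$w^\zeta=f(A\zeta+\sigma_0g^\zeta)-A\zeta.$$

For each fixed $\zeta$, the vector $g^\zeta$ is standard Gaussian. If $\sigma_0>0$, then $\|w^\zeta\|$ has mean at most $\sigma_0\sqrt R\le\sigma_0(1-\eta)\rho\sqrt s$, and it is an $L\sigma_0$-Lipschitz function of $g$. By Gaussian concentration, it exceeds its mean by $L\sigma_0x$ with probability at most $e^{-x^2/2}$.

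There are at most $2^s\binom ds\le e^{s(\ell+2)}$ choices of $\zeta$. Take $x^2=2s(\ell+2+\sqrt\ell)$, so that $Lx=(1+o(1))t_*\sqrt s$. A union bound and (15) show that, with probability tending to one,

$$\|w^\zeta\|\le\sigma_0(\rho+t)\sqrt s\qquad\text{for all }\zeta. \tag{17}$$

If $\sigma_0=0$, then $\|f(z)-z\|\le\sigma(\sqrt R+L\sqrt d)$ for every $s$-sparse $z$ and every $\sigma\in(0,1]$. Hence $w^\zeta=0$, and (17) holds as well.

Let $\mathcal A$ be the event on which (17) holds and

$$\sum_ig_i^4\le4d,\qquad\sum_ih_t(g_i)\le d(H+\omega).$$

By Chebyshev's inequality and $d\ge1/\varepsilon$, we have $\mathbb P(\mathcal A)\to1$. On $\mathcal A$, Cauchy–Schwarz gives $\|g\|^2\le2d$. It also gives $\|g_U\|\le2\omega\sqrt d$ whenever $|U|\le2s$, where $g_U$ denotes $g$ with the entries outside $U$ set to zero.

**Step 3: few coordinates are shrunk by much more than $t$.** Let $T$ consist of $s$ indices outside $\mathcal S$ with the largest values of $|g_i|-|w_i|$. Let $\theta$ be the smallest of these $s$ values. Then

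$$|w_i|\ge(|g_i|-\theta)_+\qquad\text{for }i\notin\mathcal S\cup T. \tag{18}$$

We claim that $\theta\le t+3/\ell$ on $\mathcal A$. Assume that $\theta>t$, and let $\zeta$ equal $\operatorname{sign}(g)$ on $T$ and zero elsewhere. Put

$$u=v-\sigma_0g^\zeta=z^*+\alpha g+2\sigma_0g_T.$$

The Lipschitz condition between the inputs $A\zeta+\sigma_0g^\zeta$ and $v$ reads $\|A\zeta+w^\zeta-w\|\le L\|A\zeta-u\|$. Squaring and expanding,

$$2A\langle\zeta,\ L^2u-w+w^\zeta\rangle\le(L^2-1)sA^2+L^2\|u\|^2-\|w-w^\zeta\|^2. \tag{19}$$

Consider the left side. On $T$, we have $u_i=(1+\sigma_0)g_i$, $|g_i|-|w_i|\ge\theta$ and $|g_i|\ge t$. Using (17) and then (14),

$$\langle\zeta,\ L^2u-w+w^\zeta\rangle\ge s(\theta+\sigma_0t)-s\sigma_0(\rho+t)\ge s\big(\theta-t+\alpha\sqrt{\beta H}\big).$$

The gain $s\sigma_0t$ from the sign reversal cancels the loss from the union bound.

Now consider the right side. We have $\|z^*\|\le t_*\sqrt s$, and (14) and (17) give $\|w^\zeta\|\le2t_*\sqrt s$. Both norms are $O(\omega\sqrt d)$. Together with (18), this gives

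$$\|u\|\le\alpha\|g\|+O(\omega\sqrt d),\qquad\|w-w^\zeta\|\ge\|S_\theta(g)\|-O(\omega\sqrt d).$$

Since $L^2-1=O(\omega)$ and $\alpha\le1$, it follows from (5) that

$$L^2\|u\|^2-\|w-w^\zeta\|^2\le\alpha^2\sum_ih_\theta(g_i)+O(\omega d)\le\alpha^2\,\frac\theta t\,d(H+\omega)+O(\omega d).$$

Substituting both estimates into (19), dividing by $d$ and rearranging, we obtain

$$(\theta-t)\Big(2a-\frac{\alpha^2(H+\omega)}t\Big)\le\big(a\sqrt\beta-\alpha\sqrt H\big)^2+O(\omega).$$

By (16) and $H\ge\eta$, the second factor on the left is at least $a/2$. If $a<\ell$, the square on the right vanishes, and $\theta-t=O(\omega t_*)$. If $a=\ell$, the square is at most 1, and $\theta-t\le3/\ell$. This proves the claim.

**Step 4: conclusion.** Put $t'=t+3/\ell$ and

$$Z=\sum_{i=1}^d\min\{S_{t'}(g_i)^2,\sqrt\ell\}.$$

By (18), we have $\|w\|^2\ge Z-2s\sqrt\ell$ on $\mathcal A$. Lemma 1(b) and the inequality $\min\{x,M\}\ge x-x^2/M$ give

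$$\mathbb EZ\ge(1-o(1))\,d\,r(t),\qquad\mathbb EZ^2\le(d\,r(t)+C)^2.$$

By Cauchy–Schwarz, $\mathbb E[Z\mathbf 1_{\mathcal A^c}]=o(d\,r(t)+1)$. Hence

$$\mathbb E\|w\|^2\ge(1-o(1))\,d\,r(t)-o(s\ell).$$

Now (13) gives $R\ge(1-o(1))P(t)=(1-\eta-o(1))\Lambda$. This contradicts $R\le(1-2\eta)\Lambda$. ∎

*Remark 2.* For finite $\kappa$, the lower bound uses only the levels $\sigma=1$ and $\sigma=1/\kappa$. To first order, serving the two ends of a range is as hard as serving all of it.

### C. The price of pivotality

We now specialize Theorem 2, keeping Assumptions 1 and 2.

**Corollary 1 (all noise levels).** Write $L=1+qs/d$. Let $t_L$ be the positive root of $t^2=\beta H(t)$, or $0$ if $L=1$. Then, uniformly in $L$,

$$R^*(L,\infty)\sim2s\ell+d\,r(t_L).$$

For $L>1$, the basic Huber-NeLU attains this risk at all $\sigma>0$ simultaneously. Moreover:

1. $R^*(L,\infty)\sim d$ if and only if $q\to0$.
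2. If $q\to\infty$, then (2) holds.
3. If $q=\ell-\frac52\log\ell+x$ with $x$ fixed, then
$$\frac{R^*(L,\infty)}{2s\ell}\to1+\frac{e^{-x}}{2\sqrt\pi}.$$
4. $R^*(L,\infty)\sim2s\ell$ if and only if $q-\ell+\frac52\log\ell\to+\infty$.

*Proof of Corollary 1.* The function $t^2/H(t)$ increases strictly from $0$ to $\infty$. Hence $Q(t)=st^2$ for $t\le t_L$, and $Q(t)=\infty$ otherwise. Thus $\Lambda=P(\min\{t_L,t_*\})$, and the formula follows from $d\,r(t_*)\le s$. The upper bound uses $b=0$, so its encoder is the homogeneous map $F$.

Item 1 holds because $t_L\to0$ exactly when $\beta=2q+\varepsilon q^2\to0$. For item 2, first let $q\le2\ell$. Then $t_L\to\infty$ and $\beta r(t_L)\to0$, so $t_L^2=2q+o(1)$. Lemma 1(a) gives $r(t_L)\sim e^{-q}/\sqrt{\pi q^3}$. For $q>2\ell$, both of these quantities are $O(\varepsilon)$ by monotonicity. Item 3 follows by substitution, and item 4 follows from item 3 by monotonicity in $L$. ∎

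**Corollary 2 (a fixed range).** If $\kappa<\infty$ and $c\ge0$ are fixed and $L=1+c\,\varepsilon\ell$, then (3) holds.

*Proof of Corollary 2.* Here $\beta=(c+o(1))t_*^2$, so $Q(t)$ is asymptotic to the right side of (3) whenever $t\sim t_*$. Since $P(t_*)\sim2s\ell$, the choice $t=t_*$ gives the upper bound on $\Lambda$. The minimizing $t$ therefore satisfies $r(t)=O(\varepsilon\ell)$. This forces $t\sim t_*$, which gives the lower bound. ∎

**Corollary 3 (nonexpansive encoders).** Uniformly in $\kappa$,

$$R^*(1,\kappa)\sim\inf_{t\ge0}R_\kappa(S_t).$$

*Proof of Corollary 3.* For $L=1$ we have $Q(t)=s\kappa^2t^2$. Let $t$ attain $\Lambda$. The normalized risk of $S_t$ at level $\sigma$ is at most $s(1+t/\sigma)^2+d\,r(t/\sigma)$. If $t/\sigma\le t+\ell^{1/4}$, this is at most $(1+o(1))P(t)$. Otherwise, by Lemma 1(a), it is at most $(\sqrt s+\sqrt{Q(t)})^2+o(P(t))$. Hence $R_\kappa(S_t)\le(1+o(1))\Lambda$. Since $S_t$ is nonexpansive, Theorem 2 completes the proof. ∎

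*Remark 3.* The image experiments of [1] cover noise levels from 15 to 120, a ratio of $\kappa=8$. In the sparse Gaussian model with this ratio, every nonexpansive encoder asymptotically loses a factor of at least 64 in worst-case risk. Raising the Lipschitz constant to $1+(s/d)\log(d/s)$ removes the loss.

## IV. Computational algorithm

Huber-NeLU needs no unrolled iterations. Once we know the number $m$ of entries in (6) that exceed the threshold, the equation is quadratic in $\tau$. The right value of $m$ is found in one pass over the sorted input.

**Algorithm 1: Huber-NeLU**

**Input:** $v\leftarrow Wy$.

**Parameters:** sparsity $s$, normalization $N$, bias $b$ and cap $\bar\tau$. The basic form has $b=0$ and $\bar\tau=\infty$.

**Output:** the code $G(v)$.

**Process:**

1. Sort $|v|$. Put $x_j=v_{(s+j)}$ for $1\le j\le d-s$, with $x_0=\infty$ and $x_{d-s+1}=0$.
2. For $m=0,\dots,d-s$, compute $B_m=\sum_{j=1}^mx_j$, $C_m=\sum_{j>m}x_j^2$ and
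$$\tau_m=\frac{B_m+\sqrt{B_m^2+(N+m)C_m}}{N+m}.$$
3. Select $m$ with $x_{m+1}\le\tau_m<x_m$. Put $\tau=\min\{\tau_m,\bar\tau\}$ and $\nu=b(1-\tau/\bar\tau)$.
4. Subtract $\tau$ from all the sorted magnitudes, and subtract a further $\nu$ from the first $s$.
5. Apply nonincreasing isotonic regression and then ReLU. Restore the original order and signs.

Step 3 is well defined because (6) has a unique root. Step 5 computes the projection $\Pi_{\mathcal M}$ and takes linear time [8]. When $b=0$, the isotonic regression can be skipped. The total cost is that of sorting, $O(d\log d)$.

## V. Conclusion

We have determined how much stability a sparse encoder must give up in order to work across noise levels. Exact nonexpansiveness rules out any first-order gain over a fixed threshold. An excess Lipschitz constant of $(s/d)\log(d/s)$ is, to first order, necessary and sufficient to match an encoder that knows the noise level. Normalizing the threshold with the Huber function attains the whole trade-off, for every noise range.

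The Lipschitz bound of Theorem 1 holds in every dimension and for arbitrary inputs. The optimality statement is asymptotic, and it assumes white noise, a known sparsity bound and unrestricted signal amplitudes. The corresponding trade-offs for overcomplete transforms and for proportional sparsity remain open. We have not evaluated the activation in trained networks.

## Appendix: Lemmas

Let $\phi$ denote the standard normal density.

**Lemma 1.** There is an absolute constant $C$ such that the following hold for $t,u\ge0$.

(a) $r(t+u)\le e^{-u^2/2}r(t)$, and in particular $r(t_*)\le\varepsilon$. Also, $r(t)\sim4\phi(t)/t^3$ as $t\to\infty$.

(b) $\mathbb E\,S_t(g_1)^4\le Cr(t)$ and $|(\log r)'(t)|\le C(1+t)$. In particular, $r(t')\sim r(t)$ whenever $t\le t_*$, $t'\ge0$ and $|t'-t|=O(1/\ell)$.

(c) For $t>0$, we have $H(t)\le2t$, $\ \mathbb E\,h_t(g_1)^2\le CH(t)^2$ and $t/\sqrt{H(t)}\le t+C$.

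*Proof.* Let

$$r_k(t)=\mathbb E|S_t(g_1)|^k=2\phi(t)\int_0^\infty x^ke^{-tx-x^2/2}\,dx.$$

The integral decreases in $t$, and $\phi(t+u)\le e^{-u^2/2}\phi(t)$. Dominated convergence gives $r_k(t)\sim2\,k!\,\phi(t)t^{-k-1}$ as $t\to\infty$. This proves (a).

By continuity and positivity, $r_k(t)$ is within constant factors of $\phi(t)(1+t)^{-k-1}$ on all of $[0,\infty)$. Since $r=r_2$ and $r'=-2r_1$, part (b) follows.

For (c), we have $h_t(x)\le\min\{x^2,2t|x|\}$. Concavity and monotonicity give $H(t)\ge H(1)\min\{t,1\}$. These facts prove the first two bounds, and the third for $t\le1$. For $t\ge1$, use $t/\sqrt{H(t)}\le t/H(t)\le t+t\,r(t)/H(1)$. ∎

**Lemma 2.** Let $t>0$, $N=dH(t)/t^2$ and $v=z^*+\sigma g$ with $\|z^*\|_0\le s$. There is an absolute constant $c_0>0$ such that, for all $\varepsilon$ below an absolute constant,

$$\mathbb P\big(\hat\tau(v)<(1-\omega)\sigma t\big)\le\exp(-c_0\varepsilon^{-1/2}).$$

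*Proof.* By homogeneity, take $\sigma=1$. Almost surely $\hat\tau>0$. On the event in question, (5) and (6) give

$$\sum_{i>s}h_t(v_{(i)})\le Nt\hat\tau<(1-\omega)\,dH(t).$$

The sum on the left contains $h_t(g_i)$ for all but at most $2s$ indices $i$. Hence the variables $Y_i=\min\{h_t(g_i)/H(t),\ \varepsilon^{-1/2}\}$ satisfy

$$\sum_iY_i<d(1-\omega+2\sqrt\varepsilon).$$

By Lemma 1(c), $\mathbb EY_i^2\le C$ and $\mathbb EY_i\ge1-C\sqrt\varepsilon$. The sum is therefore at least $d\omega/2$ below its mean.

For independent nonnegative variables, a downward deviation of size $x$ has probability at most $\exp\big(-x^2/(2\sum_i\mathbb EY_i^2)\big)$ [15]. The result follows because $d\omega^2\ge\varepsilon^{-1/2}$. ∎

**Lemma 3.** There is a random vector $z^*$, independent of $g$, with $\|z^*\|_0=s$ and $\|z^*\|_\infty\le t_*$, such that for $v=z^*+g$, uniformly over all Lipschitz maps $f$,

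$$\mathbb E\|f(v)-z^*\|^2\ge(1-o(1))\big(2s\ell+\mathbb E\|f(v)\|^2\big).$$

*Proof.* Following [3], take $s$ disjoint blocks of $n=\lfloor d/s\rfloor$ coordinates. In each block, independently, place one spike of height

$$\mu=\sqrt{2\log n}-(\log n)^{1/4}$$

at a uniformly random position. Then $\mu\le t_*$ and $\mu^2\sim2\ell$.

Consider one block, with spike position $I$. The posterior probability $p_i$ of position $i$ is proportional to $e^{\mu v_i}$. Thus,

$$p_I\le\exp\Big(\mu\big(\mu+g_I-\max_{j\ne I}g_j\big)\Big).$$

The maximum over the block equals $\sqrt{2\log n}+o(1)$ in probability, so $p_I\to0$ in probability. Since $p_I\le1$,

$$\pi_n:=\mathbb E\sum_ip_i^2=\mathbb E\,p_I\to0.$$

The posterior mean $\bar z=\mathbb E[z^*\mid v]$ satisfies $\mathbb E\|\bar z\|^2=\pi_ns\mu^2$. Therefore,

$$2\,\mathbb E\langle f(v),z^*\rangle=2\,\mathbb E\langle f(v),\bar z\rangle\le\sqrt{\pi_n}\,\big(s\mu^2+\mathbb E\|f(v)\|^2\big).$$

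Expanding $\|f(v)-z^*\|^2$ completes the proof. ∎
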